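# Dependent censoring with simultaneous death times: classification of the coherent models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint law of a lifetime and a dependent censoring time cannot be recovered from censored data without an identifying assumption. We determine all the assumptions that meet three requirements: the model reproduces each observable law exactly once, it is closed under the formation of composite endpoints, and it is closed under monotone recodings of time. No copula, shock structure or regularity is postulated. For arbitrary distributions, the solutions form a one-parameter family derived from the generalized Marshall–Olkin model. Every other model in this family declares a fixed fraction of the censored subjects immortal. For bivariate laws, three lifetimes suffice to force this conclusion. For continuous distributions, the solutions are exactly the Archimedean-based Marshall–Olkin models with a completely monotone generator. In both settings, the generalized Marshall–Olkin model is the only solution compatible with independent censoring. We also give the corresponding estimators.

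**Key words:** competing risks, composite endpoints, dependent censoring, frailty, Marshall–Olkin model.

## 1 Introduction

When a survival time $T$ is censored by a time $C$, the data reveal only $Y=\min(T,C)$ and which event occurred. They do not determine the law of $T$ (Tsiatis, 1975; Peterson, 1976), so every analysis rests on an assumption. Zheng and Klein (1995) fix the copula of $(T,C)$ and leave the margins free. Rivest and Wells (2001) make their estimator explicit for Archimedean copulas, and Lo and Wilke (2010) treat several risks by pooling them. Czado and Van Keilegom (2023) estimate the copula at the price of parametric margins.

Simultaneous deaths lead to the shock construction of Marshall and Olkin (1967), in which $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$. Independent shocks with arbitrary laws give the generalized Marshall–Olkin (GMO) model of Li and Pellerey (2011). Escobar-Bach and Helali (2023) showed that the Kaplan–Meier estimator remains consistent in this model, and that the joint law is identified when ties are recorded; see also Langberg et al. (1978). They suggested moving next to the extended model of Pinto and Kolev (2015), where $X_1$ and $X_2$ may be dependent. Recent work follows this direction (Fradi et al., 2026; Chen and Gui, 2026) or studies max-stable submodels (Gueye et al., 2026). Another extension, due to Mulinacci (2018), joins all three shocks by an Archimedean copula. In each case, a model is proposed first and studied afterwards.

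We ask instead which models are possible at all. Once ties are allowed, a model can be tested against itself, because $(T,\min(T,C))$ is again a pair of lifetimes with simultaneous deaths. Overall survival and event-free survival form such a pair. Consider the extended model with a fixed copula for $(X_1,X_2)$, and data without ties. Applied to $(T,C)$, it returns the copula-graphic estimate of the law of $T$. Applied to $(T,\min(T,C))$, it attributes every death to the independent common shock and returns the Kaplan–Meier estimate. The same data and the same model give two different answers.

We call an identified and untestable model *coherent* when no such contradiction can be produced by combining endpoints or recoding time. Theorem 1 classifies the coherent models for arbitrary distributions and essentially leaves only the GMO model. Theorem 2 classifies them for continuous distributions and leaves exactly Mulinacci's construction with a completely monotone generator. The limiting models are known; what is new is that there are no others.

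The closest characterizations that we know assume more structure. Ling (1965) and Kimberling (1974) start from an associative or Archimedean copula. Brigo et al. (2016) characterize the exponential Marshall–Olkin law by a Markov property of all subvectors. Our proofs borrow the representation of exchangeable arrays by randomly labelled points (Kallenberg, 2005), the functional equation of Gołąb and Schinzel (1959), and an argument of Bohnenblust (1940).

Section 2 defines coherence and states the classification. Section 3 gives the estimators, Section 4 concludes, and Section 5 contains the proofs.

## 2 Model and classification

### 2.1 Coherent models

A *lifetime vector* is a random vector $(T_1,\dots,T_d)$ in $(0,\infty]^d$ whose minimum $Y$ is infinite with positive probability. The value $\infty$ means that the event does not occur during follow-up. Any vector of positive times takes this form when follow-up is stopped at a time $c$ with $\mathbb P(Y>c)>0$.

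We observe $Y$ and, when it is finite, the set $J=\{i:T_i=Y\}$. For $d=2$ this is the scheme of Escobar-Bach and Helali (2023). The *observed law* is the family
$$H_A(t)=\mathbb P(Y\le t,\ J=A),\qquad \emptyset\ne A\subset\{1,\dots,d\}.$$
We write $H=\sum_AH_A$, $\overline H=1-H$ and $H(\infty)=\lim_{t\to\infty}H(t)$. Any family of sub-distribution functions on $(0,\infty)$ with $H(\infty)<1$ is an observed law. For finite $t_1,\dots,t_d$, put $t_A=\max_{i\in A}t_i$.

A *model* is a set of laws of lifetime vectors of all dimensions. We call these laws, and the vectors having them, its *members*. The model is **coherent** if it satisfies the following conditions.

**(A1) Exact identification.** Every observed law comes from exactly one member.

**(A2) Composite endpoints.** If $(T_1,\dots,T_d)$ is a member and $B_1,\dots,B_m$ are sets of indices, then $(\min_{i\in B_j}T_i)_{j\le m}$ is a member, with $\min\emptyset=\infty$.

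**(A3) Recoding of time.** If $(T_1,\dots,T_d)$ is a member and $g:(0,\infty]\to(0,\infty]$ is nondecreasing with $g(\infty)=\infty$, then $(g(T_1),\dots,g(T_d))$ is a member.

Condition (A1) says that the model is identified and places no restriction on the data. This is the nonparametric saturation of Robins (1997). Condition (A2) allows endpoints to be dropped, repeated or combined. Condition (A3) covers changes of scale, rounding and early termination of the study. We do not assume that the member depends continuously, or even measurably, on the observed law.

A model is *coherent up to dimension $m$* if these conditions hold for vectors with at most $m$ components. A *continuous coherent model* is defined in the same way, using only laws and observed laws without atoms in $(0,\infty)$. In that case (A3) is required only when the recoded vector has no such atom.

### 2.2 Arbitrary distributions

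Let $(\Lambda_A)$ be finite measures on $(0,\infty)$ with $\sum_A\Lambda_A(\{u\})<1$ for every $u$. Shocks of type $A$ arrive as independent Poisson processes driven by the continuous parts of the $\Lambda_A$. Independently, at each atom $u$ there is at most one shock, of type $A$ with probability $\Lambda_A(\{u\})$. Let $T_i$ be the time of the first shock whose type contains $i$.

These laws form the *GMO model* $\mathcal G$. For continuous $\Lambda_A$ and $d=2$ it is the model of Li and Pellerey (2011). At atoms we use the wide-sense construction of Arnold (1975), which includes independent shock times with atoms.

Let $\delta_\infty$ be the point mass at $(\infty,\dots,\infty)$. Among laws of lifetime vectors, define
$$\mathcal G_\eta=\{P:\ \eta P+(1-\eta)\delta_\infty\in\mathcal G\},\quad 0<\eta\le1,\qquad \mathcal G_0=\{P:\ T_i\in\{Y,\infty\}\text{ a.s. for all }i\}.$$
Thus $\mathcal G_1=\mathcal G$, while in $\mathcal G_0$ the marginal distributions are the cumulative incidence functions.

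**Theorem 1.**

1. *The models $\mathcal G_\eta$, $0\le\eta\le1$, are coherent and distinct.*
2. *A model that is coherent up to dimension three has the same bivariate members as some $\mathcal G_\eta$.*
3. *Every coherent model equals some $\mathcal G_\eta$.*

The models with $\eta<1$ carry a strong restriction.

**Corollary 1.** *Every pair in $\mathcal G_\eta$ satisfies $\mathbb P(T<\infty\mid C\le s<T)\le\eta$. Hence the bivariate members of a model coherent up to dimension three are exactly the GMO laws as soon as either of the following holds:*

1. *these conditional probabilities are not bounded away from one over the model;*
2. *the model contains one independent pair with $\mathbb P(C<T<\infty)>0$.*

**Remark 1.** Three cannot be replaced by two. Fix the law of a nonconstant frailty $Z>0$. Consider the pairs $(X\wedge W,W)$ in which $X$ and $W$ are independent given $Z$, with survival functions $e^{-ZK_1}$ and $e^{-ZK_2}$ for bounded $K_1,K_2$. This class is closed under (A3), and the copula-graphic recursion recovers $K_1,K_2$ from any observed law of an ordered pair. The pairs $(T,C)$ for which $(Y,T)$ and $(Y,C)$ both belong to the class therefore form a model coherent up to dimension two. It violates (3) below for every $\eta\le1$.

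### 2.3 Continuous distributions

A *generator* is a continuous function $\psi:[0,\omega)\to(0,1]$, with $0<\omega\le\infty$, that is completely monotone on $(0,\omega)$ and satisfies $\psi(0)=1$ and $\psi(\omega-)=0$. Write $\varphi=\psi^{-1}$. By Bernstein's theorems (Feller, 1971, VII.2 and XIII.4), there are two cases:

- If $\omega=\infty$, then $\psi(x)=\mathbb E e^{-xZ}$ for a frailty $Z>0$.
- If $\omega<\infty$, then $\psi(x)=\mathbb E(1-x/\omega)^\nu$ for a random number $\nu\ge1$ of latent shocks.

Let $\mathcal M_\psi$ be the set of laws with
$$\mathbb P(T_1>t_1,\dots,T_d>t_d)=\psi\Big(\sum_A\Lambda_A(t_A)\Big),\tag{1}$$
where the $\Lambda_A$ are continuous and nondecreasing, $\Lambda_A(0)=0$ and $\sum_A\Lambda_A(\infty)<\omega$.

**Theorem 2.** *The continuous coherent models are exactly the models $\mathcal M_\psi$. The generator is unique up to a rescaling of its argument. The member with observed law $(H_A)$ is given by (1) with*
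$$\Lambda_A(t)=-\int_0^t\varphi'(\overline H(u))\,dH_A(u).\tag{2}$$

So the existence of shocks, the sharing of one latent variable by all of them, and the smoothness of $\psi$ are all consequences of (A1)–(A3).

**Corollary 2.** *Let $\mathcal M_\psi$ be a continuous coherent model.*

1. *It contains an independent pair with $\mathbb P(C<T<\infty)>0$ if and only if it is the continuous GMO model.*
2. *If it contains all continuous lifetime pairs with a survival copula $\mathcal C$, then $\mathcal C(u,v)=\psi(\varphi(u)+\varphi(v))$ wherever $\mathcal C(u,v)>0$.*
3. *If it contains all continuous extended Marshall–Olkin pairs in which $(X_1,X_2)$ has survival copula $\mathcal C$, then $\mathcal C$ is the independence copula.*
4. *It is closed under delayed entry, meaning conditioning on $\{Y>s\}$, if and only if, up to scale, $\psi(x)=(1+\theta x)^{-1/\theta}$ with $\theta\ge0$ or $\theta\in\{-1,-\frac12,-\frac13,\dots\}$. Here $\theta=0$ means $e^{-x}$.*

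Part 4 parallels the truncation invariance of the Clayton copula (Oakes, 2005).

**Remark 2.** The continuous members of $\mathcal G_\eta$ have generator $1-(1-e^{-x})/\eta$, or $1-x$ if $\eta=0$. By Theorem 1, no other $\mathcal M_\psi$ extends coherently to rounded times. In particular, the gamma frailty model does not.

## 3 Estimation

Let $(Y_j,J_j)_{j\le n}$ be an i.i.d. sample. Fix $t_1,\dots,t_d$, let $S$ be the joint survival probability at this point, and put $\varepsilon_j=\mathbf 1\{Y_j\le t_{J_j}\}$, with $\varepsilon_j=0$ if $Y_j=\infty$.

### 3.1 Arbitrary distributions

If some $Y_j$ is infinite, a coherent model assigns a joint law to the empirical observed law, and so defines an estimator. By Theorem 1, for $\eta>0$ this estimator must be
$$S_n=1-\frac1\eta\left[1-\prod_u\left(1-\frac{\#\{j:Y_j=u,\ \varepsilon_j=1\}}{\#\{j:Y_j\ge u\}+n(1-\eta)/\eta}\right)\right].$$
For $\eta=0$ it is $1-n^{-1}\sum_j\varepsilon_j$. Under either condition of Corollary 1, the Kaplan–Meier estimator is therefore the only possibility.

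### 3.2 Continuous distributions

In $\mathcal M_\psi$, order the sample by $Y$ and define
$$S_n=\psi(\lambda_n),\qquad \lambda_n=\sum_{j}\varepsilon_{(j)}\Big\{\varphi\Big(1-\frac jn\Big)-\varphi\Big(1-\frac{j-1}n\Big)\Big\}.$$
This is the estimator of Rivest and Wells (2001) applied to the indicator $\varepsilon$. The next result is a routine variant of their limit theorem. It shows that every continuous coherent model admits root-$n$ inference without further assumptions.

**Proposition 1.** *Let $w(v)=-\varphi'(1-v)$ and $\beta(y)=\mathbb E[\varepsilon\,w'(H(Y))\mathbf 1\{Y\ge y\}]$. If $S<1$, then $\sqrt n(S_n-S)$ is asymptotically centered normal with variance*
$$\psi'(\varphi(S))^2\,\mathrm{Var}\big(\varepsilon\,w(H(Y))+\beta(Y)\big).$$

## 4 Conclusion

The GMO model is more than a convenient example of dependent censoring. It is the only coherent model that is compatible with independent censoring. In continuous time, a coherent sensitivity analysis around it can vary only the generator $\psi$. A frailty must act on the common shock as well as on the individual ones, which excludes the extended Marshall–Olkin model.

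By (A1), the data cannot choose among the coherent models. Our results do not concern models that restrict the observed law, such as those with parametric margins. We do not know whether Theorem 2 has a version in bounded dimension.

## 5 Proofs

Call a member *simple* if $H_A=0$ whenever $|A|\ge2$. Its components $X_i$ are *causes*, with sub-distributions $H_i$. *Stopping at $s$* is the recoding that sends all times larger than $s$ to $\infty$. The following facts are obtained by comparing observed laws and using (A1). Facts (a) and (b) need only the dimensions that appear in them.

**(a)** *Pooling* causes, that is, replacing them by their minimum, gives the simple member in which their sub-distributions are added. Conversely, a cause can be *split* along any decomposition of $H_i$. Splitting *at $s$* gives an early part with sub-distribution $H_i(\cdot\wedge s)$ and a late part.

**(b)** If $H_i(s)=0$, then $X_i>s$ a.s. Indeed, after stopping at $s$, the vector has the same observed law as a member whose $i$-th component is $\min\emptyset$.

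**(c)** Every member has the law of $(\min_{A\ni i}X_A)_i$, where $(X_A)$ is the simple member with sub-distributions $(H_A)$.

**(d)** Suppose that, for every $s$, any cause whose sub-distribution is carried by $(0,s]$ takes its values in $(0,s]\cup\{\infty\}$. Then
$$\mathbb P(T_1>t_1,\dots,T_d>t_d)=\mathbb P(X=\infty),$$
where $X$ is the first cause of the simple pair with sub-distributions $K=\sum_AH_A(\cdot\wedge t_A)$ and $H-K$. To see this, split each $X_A$ in (c) at $t_A$. By (b), $X_A>t_A$ exactly when its early part is infinite. Then pool the early parts.

### Proof of Theorem 1

**Part 1.** In $\mathcal G$ we have $H_A(du)=\overline H(u-)\Lambda_A(du)$, which gives (A1). For (A2), replace each type $A$ by $\{j:B_j\cap A\ne\emptyset\}$ and delete empty shocks. For (A3), move each shock from $u$ to $g(u)$, delete those sent to $\infty$, and unite the types of shocks sent to the same time. Shocks in the disjoint sets $g^{-1}(v)$ are independent, and only countably many of these sets carry mass. The new process is therefore of the same form.

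Mixing with $\delta_\infty$ commutes with these operations, so $\mathcal G_\eta$ satisfies (A2) and (A3) for $\eta>0$. The member $Q$ of $\mathcal G$ with observed law $(\eta H_A)$ gives mass more than $1-\eta$ to $(\infty,\dots,\infty)$. Hence $(Q-(1-\eta)\delta_\infty)/\eta$ is the unique member of $\mathcal G_\eta$ with observed law $(H_A)$. The case $\eta=0$ is immediate.

Call a member $(E,L)$ *sequential* if $E\in\{1,\infty\}$ and $L\in\{2,\infty\}$. In $\mathcal G_\eta$, sequential pairs satisfy
$$\mathbb P(E=1,L=2)=\eta\,\mathbb P(E=1)\,\mathbb P(L=2),\tag{3}$$
so the models are distinct.

**Part 2.** Let the model be coherent up to dimension three.

*Step 1: discrete causes.* Let $(X,R)$ be a simple pair whose observed law is carried by a set $\mathcal U$, either finite or equal to $\{1\}\cup\{1+1/n:n\ge1\}$. We claim that the finite values of $X$ are a.s. atoms of its sub-distribution.

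The recoding $g(t)=\min\{u\in\mathcal U:u\ge t\}$ preserves the observed law, so $X\in\mathcal U\cup\{\infty\}$ a.s. Suppose that $u\in\mathcal U$ is not an atom of the sub-distribution of $X$. Split $R$ into $R'$ and $R''$, carried by $(0,u)$ and $[u,\infty)$. By (b), $R''\ge u$. So $X\wedge R'=u$ would be a first failure at $u$ due to $X$ or $R'$, which has probability zero. Thus $(X,R')$ has the same observed law whether we send $(u,\infty)$ or $[u,\infty)$ to $\infty$. By (A1), $\mathbb P(X=u)=0$.

By pooling, the claim also holds for each cause of a simple triple.

*Step 2: sequential pairs.* By Step 1, the simple pair $(E,L)$ with observed masses $a$ at time $1$ for $E$ and $b$ at time $2$ for $L$ is sequential. Every sequential pair has this form. Put $\ell(a,b)=\mathbb P(L=2)$. Split $L$ into $L_1,L_2$ with masses $b_1,b_2$. Then $(E,L_j)$ is sequential with masses $(a,b_j)$, and
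$$\ell(a,b_1)+b_2\le\ell(a,b_1+b_2)\le\ell(a,b_1)+\ell(a,b_2).\tag{4}$$

Next take a simple pair $(E,L)$ in which $E$ has mass $a$ at $1$ and $L$ has positive masses at all the points $1+1/n$. Recode $(0,1]$ to $1$, $(1,1+1/n]$ to $2$, and later times to $\infty$. By Step 1 we obtain a sequential pair with masses $(a,b_n)$, where $b_n>0$ and $\ell(a,b_n)=\mathbb P(1<L\le1+1/n)\to0$. With (4), this shows that $\ell(a,\cdot)$ is continuous and strictly increasing. Its range contains $[0,1-a)$.

A sequential pair is thus determined by its marginal probabilities $(a,\ell)$. Splitting $E$ shows that, for fixed $\ell$, the attainable values of $a$ form an interval and that $\mathbb P(E=1,L=2)$ is additive in $a$. Being nonnegative, this probability equals $a\,k(\ell)$ for some $k:[0,1)\to[0,1]$. Hence
$$b=\ell-a\,k(\ell).\tag{5}$$
By (4) and (5), $k$ is continuous and nondecreasing, with $k(0)=0$. Put $f=1-k$.

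*Step 3: $k$ is linear.* Take a simple triple $(E,L,L')$ with masses $a>0$, $b$, $b'$ at times $1,2,3$. Let $\ell=\mathbb P(L=2)$ and $\ell'=\mathbb P(L'=3)$. After recoding, the pairs $(E,L)$, $(L,L')$, $(E\wedge L,L')$ and $(E,L\wedge L')$ are sequential. In particular $\ell=\ell(a,b)$ and $\ell'=\ell(a+b,b')$, so all values with $\ell+\ell'<1$ are attained by taking $a$ small. We have
$$\mathbb P(E\wedge L<\infty,L'=\infty)=\mathbb P(E\wedge L<\infty)f(\ell'),\qquad \mathbb P(L<\infty,L'=\infty)=\ell f(\ell').$$
Subtracting gives $\mathbb P(E=1,L=L'=\infty)=af(\ell)f(\ell')$. Since $\mathbb P(L\wedge L'<\infty)=\ell'+\ell f(\ell')$, we obtain the Gołąb–Schinzel equation
$$f(\ell'+\ell f(\ell'))=f(\ell)f(\ell'),\qquad \ell+\ell'<1.$$

If $f(\ell_0)=1$ for some $\ell_0>0$, then $f(\ell+\ell')=f(\ell)$ for $\ell'\le\ell_0$, so $f\equiv1$. Otherwise the equation shows that $f$ is strictly decreasing on $\{f>0\}$. Exchanging $\ell$ and $\ell'$ then gives $\ell k(\ell')=\ell'k(\ell)$ on this set, so that $k(\ell)=\eta\ell$ there. For small $b>0$, (5) reads $b=\ell(1-\eta a)$. As $a<1$ is arbitrary, $\eta\le1$, and by continuity $f$ never vanishes.

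In both cases, (3) holds for some $\eta\in[0,1]$, and $\ell(a,b)=b/(1-\eta a)$.

*Step 4: ordered pairs.* Let $(V,W)$ be a member with $V\le W$, and let $0<s<t$. Put
$$a=\mathbb P(V\le s),\quad a_1=\mathbb P(W\le s),\quad b=\mathbb P(s<V\le t),\quad b_1=\mathbb P(V>s,W\le t).$$
Recode $(0,s]$ to $1$, $(s,t]$ to $2$, and later times to $\infty$. The recoded pair has the law of $(E\wedge L\wedge R,\ E\wedge L)$, where $(E,L,R)$ is the simple triple with sub-distributions $a_1\delta_1$, $b_1\delta_2$ and $(a-a_1)\delta_1+(b-b_1)\delta_2$.

By Step 1, $(E,L)$ is sequential. The pair $(L,E\wedge R)$ has the same observed law as the pair $(L_1,E\wedge L_2)$ of Step 2, so $\mathbb P(L=2)=b_1/(1-\eta a)$. By (3), $\mathbb P(s<W\le t)=(1-\eta a_1)\mathbb P(L=2)$. Therefore
$$\frac{\mathbb P(s<W\le t)}{1-\eta\,\mathbb P(W\le s)}=\frac{\mathbb P(V>s,\ W\le t)}{1-\eta\,\mathbb P(V\le s)}.\tag{6}$$

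Multiply by the right-hand denominator, sum over the cells of a partition of $(0,t]$, and let the mesh tend to zero. Dominated convergence gives
$$\frac{\mathbb P(W\in du)}{1-\eta\,\mathbb P(W<u)}=\frac{\mathbb P(W=V\in du)}{1-\eta\,\mathbb P(V<u)}.\tag{7}$$
The right side depends only on the observed law. Since a cumulative hazard determines its distribution, (7) determines the law of $W$; for $\eta=0$ this is immediate. Then (6) determines the law of $(V,W)$.

The same formulas hold in $\mathcal G_\eta$, so the two models have the same ordered pairs. Finally, the law of any pair $(T,C)$ is determined by those of $(Y,T)$ and $(Y,C)$, because $\mathbb P(T>t,C>s)=\mathbb P(Y>s,T>t)$ for $s\le t$, and symmetrically.

**Part 3.** Applied to $(Y,X)$ for a cause $X$, equation (7) shows that the hypothesis of (d) holds. So (d) expresses every joint survival probability through a bivariate member, and Part 2 applies. ∎

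### Proof of Corollary 1

Apply (6) to $(V,W)=(Y,T)$ and subtract $\mathbb P(Y>s,T\le t)$ from $\mathbb P(s<T\le t)$. This gives
$$\mathbb P(T\le t\mid C\le s<T)=\frac{\eta\,\mathbb P(s<T\le t)}{1-\eta\,\mathbb P(T\le s)}\le\eta.$$
For an independent pair, choose $s<t$ with $\mathbb P(C\le s<T\le t)>0$. The left side is then $\mathbb P(s<T\le t)/\mathbb P(T>s)$, which forces $\eta=1$. ∎

### Proof of Theorem 2

**The models $\mathcal M_\psi$ are coherent.** Let $\Lambda=\sum_A\Lambda_A$. The function $z\mapsto\psi((1-z)\Lambda(\infty))$ is absolutely monotone, hence a probability generating function. Draw a number of shocks from the corresponding law, and draw their times and types independently in proportion to $d\Lambda_A$. The first hitting times satisfy (1).

Given the times, the types are independent with probabilities $d\Lambda_A/d\Lambda$. Hence $\overline H=\psi(\Lambda)$ and $dH_A=(d\Lambda_A/d\Lambda)\,dH$. These relations are inverted by (2), which proves (A1). Relabelling types proves (A2). Moving times proves (A3), since an atom of an image measure would produce an atom of a recoded lifetime.

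If $H_1=qH$, the first cause has survival function $\psi(q\varphi(\overline H))$. The model therefore determines $\psi(q\varphi(x))$ for all $q$ and $x$, and so determines $\psi$ up to scale.

**Converse.** Fix a continuous coherent model. We first show that its causes are the first points of random sequences of shocks.

**Lemma 1.** *To each simple member correspond nondecreasing random sequences $\tau_i=(\tau_{i,k})_{k\ge1}$ in $(0,\infty]$, unique in joint law, with the following property. Give all terms i.i.d. uniform labels in $(0,1]$, independent of the sequences. For each dyadic interval $I$ of length $2^{-m}$, let $X^m_{i,I}$ be the first term of $\tau_i$ with label in $I$. Then, for every $m\ge0$, the array $X^m$ is the simple member with sub-distributions $2^{-m}H_i$.*

*Proof.* By (a) and Kolmogorov's theorem, the simple members $X^n$ can be defined on one space so that each entry is the minimum of the two entries refining it. The $k$-th smallest entry of row $i$ of $X^n$ is then nonincreasing in $n$. Let $\tau_{i,k}$ be its limit.

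By (A1), the law of $X^n$ is invariant under permutations within rows. We may thus generate $X^n$ by placing the ordered entries of each row through independent uniform permutations. For fixed $m$ and $k$, the intervals of length $2^{-m}$ that receive the first $k$ entries of each row become i.i.d. uniform as $n\to\infty$. Passing to the limit gives the representation of $X^m$.

Conversely, in any such representation, the $k$ smallest entries of row $i$ equal $\tau_{i,1},\dots,\tau_{i,k}$ once $m$ is large enough to separate their labels. This proves uniqueness. ∎

The *merge* of several sequences is the sequence whose $k$-th term is the $k$-th smallest of all their terms, counted with multiplicity. A term preceded by infinitely many others does not appear in it. The *$q$-thinning* of a sequence keeps the terms with label at most $q$. Uniqueness in Lemma 1 gives three rules:

- Pooling causes merges their sequences.
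- For dyadic $q$, splitting $H_i$ into $qH_i$ and $(1-q)H_i$ gives the $q$-thinning of $\tau_i$ and its complement.
- A recoding that is strictly increasing where finite acts term by term.

The sequences associated with $d=1$ and $H(t)=t\wedge c$ are consistent under stopping as $c\uparrow1$. They therefore come from a single sequence $\sigma$ in $(0,1)\cup\{\infty\}$, with $\sigma_1$ uniform. Recoding by $H^-(u)=\inf\{t:H(t)\ge u\}$ shows that
$$\text{the merge of the sequences of any simple member has the law of }H^-(\sigma).\tag{8}$$
No $\sigma_k$ has a finite atom, since members have none. Also $\sigma_1<\sigma_2$ a.s., since $X^1$ is simple. Put
$$N(t)=\#\{k:\sigma_k\le t\},\qquad e(s,t)=\mathbb P(s<\sigma_1,\ \sigma_2\le t).$$
The sum of $e$ over the cells of a partition of mesh $\delta$ is at most $\mathbb P(\sigma_2-\sigma_1\le\delta)$, which tends to zero with $\delta$.

Let $G$ be independent of $\sigma$ with $\mathbb P(G=k)=2^{-k}$. With $\sigma_0=0$, define measures $\mu'\le\mu$ on $(0,1)$ by
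$$\mu(B)=\mathbb P(\sigma_G\in B),\qquad \mu'(B)=\mathbb P(\sigma_G\in B,\ \sigma_{G-1}<\sigma_G).$$

**Lemma 2.** *Let $(V,W)$ be a member with $V\le W$, and let $F$ be the distribution function of $V$. Suppose that $\mathbb P(V\in B,W=V)\ge\frac12\mathbb P(V\in B)$ for all Borel $B\subset(0,\infty)$. Then $W$ can be coupled with $(\sigma,G)$ so that $W\in\{F^-(\sigma_1),\dots,F^-(\sigma_G)\}$. Consequently,*
$$\mathbb P(W\le t)\ge\mu((0,F(t)]),\qquad \mathbb P(s<W\le t)\le2\mu'((F(s),F(t)]).\tag{9}$$

*Proof.* Let $F_1(t)=\mathbb P(W=V\le t)$, and take the simple member $(X_0,X_1,X_2)$ with sub-distributions $F/2$, $F_1-F/2$ and $F-F_1$. By (A1), $W$ has the law of $X_0\wedge X_1$.

By the first two rules and (8), we may assume that the merge is $F^-(\sigma)$ and that $X_0=F^-(\sigma_G)$. If $X_1<X_0$, then $X_1$ is an earlier term of the merge. This proves the coupling and the first inequality.

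If $s<W\le t$, there is $k\le G$ with $\sigma_{k-1}\le F(s)<\sigma_k\le F(t)$. Since $\mathbb P(G\ge k)=2\cdot2^{-k}$, the second inequality follows. ∎

The hypothesis of Lemma 2 holds, in particular, when $V$ is a cause and $W$ is the first term of its $\frac12$-thinning.

*Step 1: $\mu$ is absolutely continuous.* Fix $0<b<c<1$ and a dyadic $\rho\in(b/c,1)$. Stop $\sigma$ at $c$, and let $V$ and $W$ be the first terms of its $\rho$-thinning and $\rho/2$-thinning. Lemma 2 applies.

The laws of $V$ and $W$ are equivalent, because both are mixtures of the laws of the stopped $\sigma_k$ with positive weights. Hence $R_\rho=F(W)\wedge b$ has an absolutely continuous law on $(0,b)$, as $F(V)$ does. In the coupling of Lemma 2,
$$R_\rho\in\{\sigma_1\wedge b,\dots,\sigma_G\wedge b\}.$$
Since $\rho u\le F(u)\le u$ on $[0,c]$, we have $\mathbb ER_\rho\to\mathbb E(\sigma_G\wedge b)$ as $\rho\to1$.

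Let $\Delta>0$ be the distance from $\sigma_G\wedge b$ to the nearest different element of the displayed set, or $1$ if there is none. Its law does not depend on $\rho$. For every $\epsilon>0$,
$$\mathbb P(R_\rho\ne\sigma_G\wedge b)\le\mathbb P(\Delta\le\epsilon)+\mathbb E(\sigma_G\wedge b-R_\rho)/\epsilon.$$
So the left side tends to zero. On $(0,b)$, $\mu$ is thus a total variation limit of absolutely continuous measures.

*Step 2: the finite terms of $\sigma$ are distinct.* Let $0\le s<t<1$, and split the cause with $H(u)=u\wedge t$ at $s$. Let $W$ be the first term of either sequence with label at most $\frac12$. Let $V$ be the minimum of the first early term and the first late term with label at most $\frac12$.

The label of the first early term is independent of $V$, and $W=V$ when that label is at most $\frac12$. So Lemma 2 applies. By (b), $F(s)=s$. If $s<V\le t$, then the first failure is late, and either its label is at most $\frac12$ or a second term occurs by time $t$. Hence $F(t)\le s+\frac12(t-s)+e(s,t)$, and (9) gives
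$$\mu((s,t])\le2\mu'\big((s,\ s+\tfrac12(t-s)+e(s,t)]\big).$$
Sum over $n$ equal cells of $(0,c]$ and let $n\to\infty$. The total length of the error terms tends to zero. By absolute continuity, the $\mu'$-measure of the union of the left halves tends to $\frac12\mu'((0,c])$. Thus $\mu((0,c])\le\mu'((0,c])$, and $\mu=\mu'$.

*Step 3: if the sub-distribution of a cause is carried by $(0,a]$, then no finite term of the merge larger than $a$ belongs to that cause.* By splitting, pooling and recoding, it suffices to treat the early part of $H(u)=u\wedge c$ split at $a$. Call it cause $0$. Split the late part along a partition $a=s_0<\dots<s_n=c$ into causes $1,\dots,n$.

Let $V_j$ be the pool of causes $0,\dots,j$, and let $W_j$ be its first term with label at most $\frac12$. For $j<n$, the distribution function $F_j$ of $V_j$ satisfies $F_j(s_j)=s_j$ and $F_j(s_{j+1})\le s_j+e(s_j,s_{j+1})$. By (9),
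$$\mathbb P(a<W_0=W_n\le c)\le\sum_{j<n}\mathbb P(s_j<W_j\le s_{j+1})\le2\sum_{j<n}\mu\big((s_j,s_j+e(s_j,s_{j+1})]\big).$$
The left side does not depend on the partition, and the right side tends to zero with the mesh. Given the sequences, each term of the merge has positive probability of being the first with label at most $\frac12$. The claim follows.

*Step 4: $N(t)<\infty$ a.s. for $t<1$.* Let $\zeta=\lim_k\sigma_k$ and $\kappa(t)=\mathbb P(\zeta\le t)=\mathbb P(N(t)=\infty)$.

By (c) and (8), if the minimum of a member has distribution function $F$, then the number of distinct values at most $t$ among its components is stochastically at most $N(F(t))$. Apply this to one row of $X^m$ and let $m\to\infty$. For a cause $X$ with distribution function $F$, we get
$$\mathbb P(\text{its sequence has infinitely many distinct terms}\le t)\le\kappa(F(t)).\tag{10}$$

For the $q$-thinning of $\sigma$, (10) reads $\kappa(t)\le\kappa(1-\mathbb E(1-q)^{N(t)})$. Letting $q\downarrow0$ and using $\kappa(t)\le t$ gives $\kappa(\kappa(t))=\kappa(t)$. Hence
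$$\kappa(t)=\max(\Phi\cap[0,t]),\qquad\text{where }\Phi=\{t\in[0,1):\kappa(t)=t\}.$$
A point $t$ lies in $\Phi$ exactly when $\sigma_1\le t$ implies $\zeta\le t$ a.s., or equivalently when $\mu((0,t])=t$. So $\Phi$ is closed in $[0,1)$. It contains no interval, because $\zeta>\sigma_1$.

Suppose that $\kappa\not\equiv0$. Then the complement of $\Phi$ has a component $(t',t_0)$ with $t',t_0\in\Phi$. Take $a\in(t',t_0)$ and $c$ with $2t_0-a<c<1$. Split $H(u)=u\wedge c$ at $a$ and at $t_0$, and let $X$ pool the first and third parts. By (b) and Step 3, a finite term of the merge belongs to $X$ exactly when it lies in $(0,a]\cup(t_0,c]$.

On $\{a<\sigma_1<t_0\}$ we have $\zeta\ge t_0$, so every term smaller than $t_0$ appears in the merge, and $X\ge t_0$. The distribution function $F$ of $X$ therefore satisfies $F(t_0)=a$. It is continuous and increases at rate at least one on $[t_0,c]$. So $F(t_1)=t_0$ for a unique $t_1\in(t_0,2t_0-a]$.

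For $t_0<t<t_1$, apply (10) on the disjoint events $\{\zeta\le t'\}$ and $\{\sigma_1>t_0,\ \zeta\le t\}$. This gives
$$t'+\kappa(t)-t_0\le\kappa(F(t))=t'.$$
Thus $\Phi$ does not meet $(t_0,t_1)$.

On the other hand, let $W$ be the first term of the $\frac12$-thinning of $X$. By (9),
$$\mathbb P(W\le t_1)\ge\mu((0,t_0])=t_0=\mathbb P(X\le t_1).$$
So on $\{X\le t_1\}$, the sequence of $X$ has infinitely many terms at most $t_1$ a.s. This event contains $\{t_0<\sigma_1\le t_1\}$, and hence $t_1\in\Phi$.

Therefore $t_1$ is the first point of $\Phi$ after $t_0$ and does not depend on $a$. This contradicts $t_0<t_1\le2t_0-a$ as $a\uparrow t_0$.

Steps 2–4 have two consequences. First, all finite terms appear in the merge. So splitting a cause at $s$ splits its sequence at $s$, and the hypothesis of (d) holds. Second, each row of $X^m$ is an exchangeable member without finite ties. By uniqueness in Lemma 1,
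$$\text{the sequence of a cause with distribution function }F\text{ has the law of }F^-(\sigma).\tag{11}$$

*Step 5: the generator.* For $q\in[0,1]$ and $x\in(0,1]$, put $\Gamma_q(x)=\mathbb E(1-q)^{N(1-x)}$. This function is continuous in each argument. For $x<1$, it decreases strictly from $1$ to $x$ as $q$ goes from $0$ to $1$. Thinning twice and using (11) gives $\Gamma_{qr}=\Gamma_r\circ\Gamma_q$, first for dyadic $q,r$ and then for all.

Let $x_n=2^{-n}$ for $n\ge1$, and define $y_n\ge1$ by $\Gamma_{1/y_n}(x_n)=\frac12$. Set $\psi(y)=\Gamma_{y/y_n}(x_n)$ on $[0,y_n]$. If $x_n=\Gamma_q(x_{n+1})$, then $y_{n+1}=y_n/q$, so these definitions agree. On each of these intervals, $\psi$ is a mixture of powers of $1-y/y_n$. It is therefore a generator with $\omega=\lim y_n$, and
$$\Gamma_q(\psi(y))=\psi(qy).\tag{12}$$

*Step 6: additivity.* For a cause $X$, put $\Lambda_X(t)=\varphi(\mathbb P(X>t))$. By (11), its sequence avoids $(s,t]$ with probability $\psi(D(\Lambda_X(s),\Lambda_X(t)))$, where
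$$D(y,z)=\varphi\big(\mathbb P(\sigma\text{ avoids }(1-\psi(y),\,1-\psi(z)])\big),\qquad 0\le y\le z<\omega.$$
The function $D$ is continuous and nonincreasing in $y$, with $D(0,z)=z$ and $D(z,z)=0$. It is strictly increasing in $z$, because $\sigma_1$ may fall in any interval.

Take a cause with $\Lambda_X(u)=u\wedge z$. Its part after time $v$ has clock $D(v,\cdot)$ on $[v,z]$. Hence
$$D(y,z)=D(D(v,y),D(v,z)),\qquad v\le y\le z.\tag{13}$$
By (12), its $q$-thinning has clock $q\Lambda_X$, and so avoids $(y,z]$ with probability $\psi(D(qy,qz))$. Thinning only the part after $y$ shows that this probability is also $\psi(qD(y,z))$. Thus $D$ is homogeneous of degree one. We extend it by homogeneity to $0\le y\le z<\infty$.

Since $D(y,z)=zD(y/z,1)\to\infty$ as $z\to\infty$, we may define $y\oplus u$ as the solution $z$ of $D(y,z)=u$. This operation is homogeneous, nondecreasing in $y$, strictly increasing in $u$, and associative by (13).

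We now follow Bohnenblust. The $n$-fold sums $a_n=1\oplus\dots\oplus1$ increase strictly and satisfy $a_{mn}=a_ma_n$. So $a_n=n^\gamma$ for some $\gamma>0$. The identity $a_m\oplus a_n=a_{m+n}$, homogeneity and monotonicity give $y\oplus u=(y^{1/\gamma}+u^{1/\gamma})^\gamma$.

Put $\chi(y)=\psi(y^\gamma)$ and $M_X=\Lambda_X^{1/\gamma}$. We have shown that the sequence of $X$ avoids $(s,t]$ with probability $\chi(M_X(t)-M_X(s))$.

*Step 7: identification.* Let $(X_1,X_2)$ be simple with minimum $Y$, and write $M=M_Y$ and $M_1=M_{X_1}$. For $s<t$, let $X'$ pool $X_1$ with the part of $X_2$ before $s$. Its sequence consists of all terms up to $s$ and the terms of $X_1$ after $s$. Hence $M_{X'}(s)=M(s)$, and $M_{X'}$ has the same increments as $M_1$ after $s$. Therefore
$$\chi(M(s))-\chi\big(M(s)+M_1(t)-M_1(s)\big)=\mathbb P(s<X'\le t).$$
The right side differs from $H_1(t)-H_1(s)$ by at most $e(H(s),H(t))$.

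Sum over fine partitions of a compact interval on which $H>0$. Since $\chi$ is continuously differentiable there, we obtain
$$-\chi'(M)\,dM_1=dH_1.$$
Also $M_1$ is continuous and vanishes where $H=0$.

For $H_1=H/2$ this gives $M_1=M/2$, whereas (12) gives $\Lambda_{X_1}=\Lambda_Y/2$. Hence $\gamma=1$, and in general
$$\mathbb P(X_1>t)=\psi\Big(-\int_0^t\varphi'(\overline H)\,dH_1\Big).$$
Fact (d) now yields (1) and (2). The model is contained in $\mathcal M_\psi$, and the two are equal by (A1). ∎

### Proof of Corollary 2

1. An independent continuous pair has no finite ties, so (1) gives $\psi(x+y)=\psi(x)\psi(y)$ for small $x,y$. As $\psi$ is analytic on $(0,\omega)$, it is exponential. The converse is clear.

2. Give $T$ and $C$ masses $u$ and $v$ at $\infty$, with their finite values in disjoint intervals. There are no finite ties, and (1) gives the formula.

3. Take $X_1=\infty$, $X_2\in(0,1)\cup\{\infty\}$ and $X_3\in(1,2)\cup\{\infty\}$. The events $\{C>1\}$ and $\{T=\infty\}$ are independent, and (1) again gives $\psi(x+y)=\psi(x)\psi(y)$. So $\psi$ is exponential. Taking $X_3=\infty$ and applying part 2 concludes.

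4. If $\sum_A\Lambda_A(s)=y$, conditioning on $\{Y>s\}$ replaces $\psi$ by $\psi(y+\cdot)/\psi(y)$. By the uniqueness argument in Theorem 2, closure holds exactly when this function equals $\psi(\cdot/a_y)$ for some $a_y>0$ and every $y$. With $m=-\psi/\psi'$, this gives $m(y+x)=a_ym(x/a_y)$. Differentiating in $x$ and letting $x\downarrow0$ shows that $m'$ is constant. Also $m(0+)=m(y)/a_y>0$. So, up to scale, $\psi(x)=(1+\theta x)^{-1/\theta}$, and each such function has the required property. For $\theta<0$, it is completely monotone exactly when $-1/\theta$ is an integer. ∎

### Proof of Proposition 1

By (2), $\varphi(S)=\mathbb E[\varepsilon\,w(H(Y))]$. The function $w$ is nondecreasing, continuous on $[0,1)$ and smooth on $(0,1)$. Put $U_j=H(Y_j)$ when $Y_j$ is finite, and otherwise draw $U_j$ uniformly on $(H(\infty),1)$. Let $\mathbb U_n$ be the empirical distribution function of these uniform variables. Since $H(\infty)<1$ and $w$ is monotone,
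$$\lambda_n=n^{-1}\sum_j\varepsilon_jw(\mathbb U_n(U_j))+O_{\mathbb P}(n^{-1}).$$

Consider $n^{-1}\sum_j\varepsilon_j\{w(\mathbb U_n(U_j))-w(U_j)\}$, and fix a small $\delta>0$. Any given level lies between $U_j$ and $\mathbb U_n(U_j)$ for at most $n\|\mathbb U_n-\mathrm{id}\|_\infty+2$ indices $j$. Integrating against $dw$, the terms with $U_j\le\delta$ contribute at most $\{w(2\delta)-w(0)\}\,O_{\mathbb P}(n^{-1/2})$.

By Taylor's formula, the other terms form a V-statistic with bounded kernel, up to $O_{\mathbb P}(n^{-1})$. Its linear projection is $n^{-1}\sum_j\{\beta_\delta(Y_j)-\mathbb E\beta_\delta(Y)\}$, where $\beta_\delta$ is defined as $\beta$ with the additional factor $\mathbf 1\{H(Y)>\delta\}$. We have $\|\beta_\delta-\beta\|_\infty\le w(\delta)-w(0)$. Letting $\delta\downarrow0$, the central limit theorem and the delta method give the result. ∎
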